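# Sample complexity at and below the storage threshold in noiseless Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming learner with $M$ bits of memory estimates a uniformly random unit vector in $\mathbb R^d$ to angle $\epsilon\le1/10$ from exact Gaussian measurements. For fixed $\epsilon$, memory that exceeds the size of the answer by $0\le B\le d$ bits requires $\Omega(d^2/(B+\log d))$ samples, and $O(d^2\log d/B)$ samples suffice when $B\ge C_\epsilon\log^3d$. We then let the estimate depend on all past states, so that the answer need not be stored. If $M\sim\alpha d\log_2(1/\epsilon)$ and $\log d\ll\log(1/\epsilon)\le d^{o(1)}$, the sample complexity is $d^{1+o(1)}$ for $\alpha>1$, $d^{2+o(1)}$ for $1/2<\alpha<1$, and $\epsilon^{-(2-4\alpha)+o(1)}$ for $0<\alpha<1/2$. The last lower bound holds even for one coordinate.

## 1 Introduction

The subsphere method [10] gives two obstructions to learning a direction from exact Gaussian equations. With $o(d^2)$ bits of memory, a learner needs $\Omega(d\log(1/\epsilon))$ samples. Kaczmarz's method attains this rate with $d\log_2(1/\epsilon)+O(d\log d)$ bits. Separately, counting terminal states forces $T+1\ge\frac23\,2^{M_0-M}$ for a learner with $M$ bits and $T$ samples, where

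$$M_0=(d-1)\log_2(1/\sin\epsilon)$$

is the *storage threshold*. We study the two questions left by this count. How many samples are needed when the answer barely fits in memory? And when it does not fit, is the difficulty only one of writing the answer down?

**Definition 1.1 (Terminal and logged learners).** The signal $S$ is uniform on $S^{d-1}$. The samples are $(X_t,Y_t)$ for $t\le T$, with independent rows $X_t\sim N(0,I_d)$ and labels $Y_t=\langle X_t,S\rangle$. A learner has at most $2^M$ states at each index. It chooses its next state, and whether to stop, by a randomized Borel rule depending on the index, the current state and the current sample. An independent shared seed may choose the rules and initial state, jointly measurably.

A *terminal* learner computes its output from its last state, its stopping index and independent randomness. This is the model of [10, Definition 1.1]. A *logged* learner may also use its entire sequence of states in computing the output. Its transitions cannot read that sequence.

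Write $T_{\rm term}(d,M,\epsilon)$ and $T_{\log}(d,M,\epsilon)$ for the least horizons at which such learners return a unit vector within angle $\epsilon$ of $S$ with probability at least $2/3$.

Throughout, $d\ge16$ and $0<\epsilon\le1/10$. The positive constants $c,C$ are absolute unless stated otherwise.

**Theorem 1.2 (The cost of near-minimal memory).** *Let $M=M_0+B$ with $0\le B\le d$. Then*

$$T_{\rm term}(d,M,\epsilon)\ge \frac{c\,\epsilon^7d^2}{B+\log d}.\tag{1}$$

*For each $\epsilon$ there is a constant $C_\epsilon$ such that, if also $B\ge C_\epsilon\log^3d$, then*

$$T_{\rm term}(d,M,\epsilon)\le \frac{C_\epsilon d^2\log d}{B}.\tag{2}$$

At fixed accuracy and $B=d^\gamma$ with $0<\gamma\le1$, the sample complexity is therefore $d^{2-\gamma+o(1)}$. The bound of [10] is linear in $d$ in this range.

**Theorem 1.3 (Three phases).** *Put $L=\log_2(1/\epsilon)$. Let $d\to\infty$ with $L/\log d\to\infty$, $L=o(d)$ and $M=(\alpha+o(1))dL$, for a fixed $\alpha>0$. Then, eventually,*

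$$\begin{aligned}
d/4<T_{\log}&\le CdL&&\text{if }\alpha>1,\\
c(1-\alpha)^2d^2\le T_{\log}&\le Cd^2L&&\text{if }1/2<\alpha<1,\\
T_{\log}&=\epsilon^{-(2-4\alpha)+o(1)}&&\text{if }\alpha<1/2.
\end{aligned}$$

These lower bounds apply to a learner that emits $o(M)$ bits per step to a write-only tape, because those bits can be added to its state. The last one follows from an estimate that needs no relation between the parameters.

**Theorem 1.4 (Precision without output counting).** *For every $M\ge0$,*

$$T_{\log}(d,M,\epsilon)\ge \frac{c\,d}{\epsilon^2}\cdot\frac{2^{-4M/(d-2)}}{1+M/d}.\tag{3}$$

*If $\epsilon\le1/(4\sqrt d)$, a logged or terminal learner that estimates the single coordinate $S_1$ within $\epsilon$, with probability at least $2/3$, needs at least $1/d$ times the right side of (3).*

Thus, as $\epsilon\to0$, estimating one coordinate from $\epsilon^{-o(1)}$ samples takes $(\frac12-o(1))(d-2)L$ bits. This is about half the memory needed to store the whole vector.

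Some gaps remain. We do not obtain (1) uniformly in $\epsilon$, and it differs from (2) by a factor $\log d$. The first two phases are determined up to a factor $L$. The exponent $2-4\alpha$ is sharp for logged learners, while for terminal learners of one coordinate our upper exponent is $2-2\alpha$.

### Context and ancestry

Sharan, Sidford and Valiant [11] proved that $d^2/4$ bits require $\Omega(d\log r)$ samples at accuracy $d^{-r}$, with exponentially small label noise. The exact-label bound $\Omega(d\log(1/\epsilon))$ is proved in [10], and [9] gives it for $O(d^2)$ bits. We use the model and terminal count of [10].

For Gaussian mean estimation, Wu, Wang and Deng [15] determine the streaming risk up to constant factors. They find a logarithmic gap between the memory needed to store an answer and the memory needed to compute it at the optimal sample size. Constant factors in risk correspond to order $d$ bits, so their theorem does not resolve the window of Theorem 1.2. Our construction for (2) shares their reuse of workspace across shrinking coordinate groups.

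With noisy observations, the order $d^2/B$ is suggested by remote source coding [14]. It is also related to the sample cost of replicability [8] and to tradeoffs between memorization and samples [4, 5]. Bounds on Fisher information after quantization [1] start from the score of the unquantized sample. An exact equation has no such score, since distinct signals give mutually singular laws. Our main technical task is to obtain the required regularity from the finiteness of the memory.

### Exact labels as noisy labels

Fix a transition between two states. For most signals, the density of the label on the rows causing this transition has little Fourier mass beyond a frequency of order $2^{O(M/d)}$. Section 3 proves this with the sharp Hausdorff–Young inequality [2], which was used in a similar way for densities of sums in [3]. There are $4^M$ transitions, so the effective label noise is about $4^{-M/d}$.

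### Proof of the lower bounds

Section 4 bounds the correlation between the score of the state path and any finitely valued vector $U$ in terms of the entropy of $U$ given the signal. A successful learner near the storage threshold has few possible correct outputs at a typical signal, so this entropy is small. Integration by parts, as in the van Trees inequality [6], then gives (1) and (3) in Section 5.

Section 6 treats the middle phase. A transition can resolve the label much more finely than $2^{-M/d}$ only by erasing much of what the state knew about the signal. Such transitions must be rare.

### Matching constructions

Section 7 shows that this erasure can be exploited. A learner that knows the signal to accuracy $r$ can exchange its estimate for one equation of accuracy $r^2$, using the same memory. The same section proves (2).

## 2 Smooth rules and spherical facts

We first arrange that the law of the state path is differentiable in the signal. No later constant depends on the amount of smoothing.

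**Lemma 2.1 (Smooth rules).** *Suppose a learner succeeds with probability at least $2/3$ in one of the tasks above. Then a logged learner with the same horizon succeeds with probability at least $3/5$ and has the following properties.*

- *It has a fixed initial state, never stops early, and has at most $W=2^{M+1}$ states at each index.*
- *Its transition probabilities $\kappa_{vv'}(x,y)$ are bounded away from zero and have bounded derivatives of every order.*
- *Its output is a deterministic function of its path. If the original learner is terminal, this function takes at most $(T+1)2^M$ values.*

*Proof.* Fix the seed, initialization and output randomness at values retaining the success probability. Represent stopping by an absorbing copy of each state. The path then determines the stopping index. Assign an existing output value to impossible paths.

Convolve each transition probability with a narrow Gaussian in $(x,y)$, and mix in a small multiple of the uniform transition. As both parameters tend to zero, the new probabilities converge boundedly almost everywhere to the old ones. The marginal law of $(X_t,Y_t)$ has a Lebesgue density. A coupling of the two runs therefore agrees with probability tending to one. ∎

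In Sections 4–6 the learner has this form. We regard states at different indices as distinct. Write $\sigma$ for uniform probability on the sphere, $V=(V_0,\dots,V_T)$ for the path, and $P_s$ for its law at signal $s$. Let $\mu_v(s)$ be the probability of visiting $v$. Put

$$k_{vv'}(s)=\mathbb E\,\kappa_{vv'}(X,\langle X,s\rangle),\qquad 
\Xi=\nabla\log P_S(V)=\sum_{t=1}^T\nabla\log k_{V_{t-1}V_t}(S),$$

where $\nabla$ is the spherical gradient in the signal. For a vector field $F(s,V)$ that is Lipschitz in $s$, the divergence theorem on the sphere gives

$$\mathbb E\langle\Xi,F\rangle=\mathbb E\big[(d-1)\langle F,S\rangle-\operatorname{tr}\big((I-SS^{\mathsf T})D_sF\big)\big].\tag{4}$$

We also use two standard facts. The sphere has a $\rho$-net with at most $(1+2/\rho)^d$ points. For a unit vector $z$ and $0\le t\le1$,

$$\sigma\{s:\langle s,z\rangle\ge t\}\le(1-t^2)^{(d-1)/2}.\tag{5}$$

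Indeed, $1-\langle S,z\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$.

## 3 Label densities of a bounded rule

We show that a bounded weight on Gaussian rows has smooth one-dimensional marginals in most directions. Positivity then turns this into a bound on their derivatives.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. For $g:\mathbb R^d\to[0,1]$ with bounded derivatives of every order, and a unit vector $s$, define

$$P_{g,s}(r)=\int_{s^\perp}(g\gamma)(rs+z)\,dz,\qquad 
\mathcal E_{g,\lambda}(s)=\int_{|\eta|\ge\lambda}\eta^2\,|\widehat P_{g,s}(\eta)|\,d\eta .$$

Here $\widehat h(\zeta)=\int h(x)e^{-i\langle x,\zeta\rangle}dx$. The function $P_{g,s}$ is nonnegative and Schwartz, and $\widehat P_{g,s}(\eta)=\widehat{g\gamma}(\eta s)$.

**Lemma 3.1 (High frequencies).** *Let $8\le a\le d/2$, $p=d/a$ and $q=p/(p-1)$. For $\lambda>0$ and $m=\mathbb E g(X)$,*

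$$\|\mathcal E_{g,\lambda}\|_{L^p(\sigma)}\le2\lambda^3(3\sqrt a/\lambda)^a\,m^{1/q}.$$

*Proof.* Beckner's inequality [2] states that, for $p\ge2$,

$$\int|\widehat h|^p\le(2\pi)^d(q^{p/q}/p)^{d/2}\|h\|_q^p .$$

Take $h=g\gamma$. We have $q^{p/q}\le e$ and $\|h\|_q^p\le\|h\|_\infty\|h\|_1^{p-1}\le(2\pi)^{-d/2}m^{p-1}$. The unit ball contains a cube of side $2/\sqrt d$, so the area of the sphere is at least $(2/\sqrt d)^d$. Polar coordinates give

$$\int\sigma(ds)\int_0^\infty\big(\eta^a|\widehat h(\eta s)|\big)^p\,\frac{d\eta}\eta\le(\pi ea/2)^{d/2}m^{p-1}\le(3\sqrt a)^dm^{p-1}.$$

Apply Hölder's inequality for the measure $d\eta/\eta$ on $[\lambda,\infty)$. The $L^q$ norm of $\eta^{3-a}$ there is at most $\lambda^{3-a}$. Negative frequencies supply the factor two. ∎

Put $\psi(r)=(1+|r|)^{-8}$ and $\psi_\lambda(r)=\lambda\psi(\lambda r)$. The last assertion below is a local form of Glaeser's inequality [7].

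**Lemma 3.2 (Local derivative bounds).** *Let $P=P_{g,s}$, fix $y\in\mathbb R$, and put $K=\lambda^2(P*\psi_\lambda)(y)+\mathcal E_{g,\lambda}(s)$. For $i=0,1,2$ and $|r-y|\le1/\lambda$,*

$$|P^{(i)}(r)|\le C\lambda^{i-2}K.\tag{6}$$

*Moreover, $P'(y)^2\le CP(y)K$.*

*Proof.* Fix a Schwartz function $\phi$ with $0\le\widehat\phi\le1$ and $\widehat\phi=1$ on $[-1,1]$, and let $\phi_\lambda(r)=\lambda\phi(\lambda r)$. By Fourier inversion, the $i$-th derivative of $P-P*\phi_\lambda$ is bounded by $\lambda^{i-2}\mathcal E_{g,\lambda}(s)$. Also $|\phi^{(i)}(z+h)|\le C\psi(z)$ for $|h|\le1$. These facts prove (6), with a constant $C_1$.

Since $P\ge0$, Taylor's formula gives $|P'(y)|\le P(y)/h+C_1Kh/2$ for $0<h\le1/\lambda$. If $P(y)>0$, choose $h=(P(y)/C_1K)^{1/2}$, which is admissible by (6) with $i=0$. If $P(y)=0$, then $P'(y)=0$. ∎

## 4 The score of a state path

For $T$ Gaussian location observations of variance $1/\Gamma$, the score is Gaussian with covariance $T\Gamma I_d$. The next proposition gives the score of a finite-state path the corresponding entropy inequality. Define

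$$\Gamma(n)=n^{2/(d-2)}\Big(1+\frac{\log n}d\Big).$$

**Proposition 4.1 (Score and conditional entropy).** *Let $U$ be jointly distributed with $(S,V)$ and take at most $N$ values, all in the unit ball. Then*

$$\big|\mathbb E\langle\Xi,U\rangle\big|^2\le C\,T\,\Gamma(W^2N)\,\mathrm H(U\mid S).$$

*Proof.* Let $\xi_t$ be the $t$-th summand of $\Xi$, and put $I_t=I(U;V_t\mid S,V_{t-1})$. The path is Markov given $S$, so $I_t\le I(U;V_t\mid S,V_0,\dots,V_{t-1})$. Hence $\sum_tI_t\le\mathrm H(U\mid S)$. By Cauchy–Schwarz, it suffices to prove

$$|\mathbb E\langle\xi_t,U\rangle|^2\le C\,\Gamma(W^2N)\,I_t.\tag{7}$$

Set

$$\omega=(W^2N)^{1/d},\quad a=\min\{d/2,\,8+\log\omega\},\quad\Lambda=(6\sqrt a\,\omega)^{a/(a-1)},\quad\lambda_y=\Lambda(1+|y|),$$

and take $p,q$ as in Lemma 3.1. Either choice of $a$ gives $\Lambda^2\le C\Gamma(W^2N)$.

*A formula for the derivative.* Convolve $(1-|w|)_+$ with a smooth even probability density supported in $[-1,1]$. The resulting function $\chi\ge0$ is supported in $[-2,2]$ and satisfies

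$$\sum_{j\in\mathbb Z}\chi(w-j)=1,\qquad\sum_{j\in\mathbb Z}j\chi(w-j)=w.$$

For a transition $v\to v'$ at step $t$, a value $u$ of $U$, an integer $j$ and a label $y$, let

$$g(x)=\kappa_{vv'}(x,y)\,\chi(\langle x,u\rangle-j).$$

Write $P=P_{g,s}$, $\mathcal E=\mathcal E_{g,\lambda_y}(s)$ and $K=\lambda_y^2(P*\psi_{\lambda_y})(y)+\mathcal E$, suppressing these indices. Then $k_{vv'}(s)=\sum_j\int P(y)\,dy$.

Put $b=\langle s,u\rangle$ and $Q(y,r)=\sum_j(j-by)P(r)$. This is the integral of $(\langle x,u\rangle-by)\kappa_{vv'}(x,y)\gamma(x)$ over the hyperplane $\langle x,s\rangle=r$. Consequently

$$\int(\partial_1Q)(y,y)\,dy=\langle\nabla k_{vv'},u\rangle-bk_{vv'}.$$

The total derivative of $Q(y,y)$ integrates to zero, so

$$\langle\nabla k_{vv'},u\rangle=bk_{vv'}-\sum_j\int(j-by)P'(y)\,dy.\tag{8}$$

Gaussian decay justifies all the differentiations and sums.

*Separating the information term.* Let

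$$G=\mathbb P(U=u\mid S=s,V_{t-1}=v,V_t=v'),\qquad G_0=\sum_{v'}k_{vv'}G.$$

Since $\sum_{v'}\nabla k_{vv'}=0$,

$$\mathbb E\langle\xi_t,U\rangle=\int\sum_{v,v',u}\mu_v\,(G-G_0)\langle\nabla k_{vv'},u\rangle\,d\sigma.\tag{9}$$

The term $bk_{vv'}$ in (8) contributes zero to (9). With $h(\rho)=\rho\log\rho-\rho+1$, we also have

$$I_t=\int\sum_{v,v',u}\mu_vk_{vv'}G_0\,h(G/G_0)\,d\sigma,$$

where terms with $G_0=0$ vanish.

For $\rho,z\ge0$,

$$(\rho-1)^2(1+z)\le C\,h(\rho)\,(\rho+e^{z/8}).\tag{10}$$

To see this, compare limits at $0$, $1$ and infinity to get $h(\rho)\ge c(\rho-1)^2\log(2+\rho)/(1+\rho)$. It remains to bound $(1+\rho)(1+z)$ by $C\log(2+\rho)(\rho+e^{z/8})$. This is immediate if $z\le16\log(2+\rho)$. Otherwise both $1+\rho$ and $(1+z)/16$ are at most $e^{z/16}$.

Insert (8) in (9), and use $(j-by)^2\le(1+j^2)(1+y^2)$. Apply Lemma 3.2, then (10) with $\rho=G/G_0$ and $z=j^2$, and then Cauchy–Schwarz. The result is

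$$|\mathbb E\langle\xi_t,U\rangle|^2\le CI_t\int(1+y^2)\int\sum_{v,v',u,j}\mu_v\,(G+G_0e^{j^2/8})\,K\;d\sigma\,dy.\tag{11}$$

We show that each of the two parts of $K$ contributes at most $C\Lambda^2$ to this integral.

*The low frequencies.* The sum $\sum_jP$ does not depend on $u$, and $\sum_uG=1$. Thus $\sum_{v',u,j}GP$ is the standard normal density.

Next, $\sum_je^{j^2/8}\chi(w-j)\le e^{2+w^2/6}$. Given $\langle X,s\rangle=r$, we have $\langle X,u\rangle^2\le r^2+Z^2$ for a standard normal $Z$. Therefore $\sum_{v',u,j}G_0e^{j^2/8}P(r)\le Ce^{-r^2/3}$.

For $\lambda\ge1$, the convolution of $e^{-r^2/3}$ with $\psi_\lambda$ is at most $C(1+|y|)^{-7}$ at $y$. Since $\sum_v\mu_v=1$, this part contributes at most $C\Lambda^2\int(1+|y|)^{-3}dy$.

*The high frequencies.* At a fixed $y$, the inner integral for this part is at most $W^{1/p}\max_v\|A_v\|_p$, where

$$A_v=\sum_{v'}\max_u\sum_j\mathcal E+\max_u\sum_{v',j}e^{j^2/8}\mathcal E .$$

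A maximum over $u$ costs a factor $N^{1/p}$ in $L^p$. Put $m=\mathbb Eg(X)$ and $\vartheta=2\lambda_y^3(3\sqrt a/\lambda_y)^a$. Lemma 3.1 gives

$$\|A_v\|_p\le\vartheta N^{1/p}\Big(\sum_{v'}\max_u\sum_jm^{1/q}+\max_u\sum_je^{j^2/8}\sum_{v'}m^{1/q}\Big).\tag{12}$$

On the support of $g$ we have $1+j^2\le R(x):=9(1+\|x\|^2)$. Also $\sum_j(1+j^2)^{-1}<4$. Hölder's inequality therefore gives, for every $u$,

$$\sum_jm^{1/q}\le4^{1/p}\big(\mathbb E\,\kappa_{vv'}(X,y)R(X)^{q/p}\big)^{1/q}.$$

Hölder's inequality in $v'$, followed by Jensen's inequality with $q/p\le1$, bounds the first sum in (12) by $(36(d+1)W)^{1/p}\le2^aW^{1/p}$.

For the second sum, $1/q\ge1/2$ gives

$$\sum_{v'}m^{1/q}\le W^{1/p}\,\mathbb P\{|\langle X,u\rangle|\ge|j|-2\}^{1/2}\le W^{1/p}e^{-(|j|-2)_+^2/4}.$$

That sum is thus at most $CW^{1/p}$. The contribution to the integral in (11) is at most

$$C\int(1+y^2)\,\lambda_y^3\,(6\sqrt a\,\omega/\lambda_y)^a\,dy=C\Lambda^2\int(1+y^2)(1+|y|)^{3-a}dy\le C\Lambda^2,$$

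because $a\ge8$. This proves (7). ∎

## 5 Redundancy and precision bounds

We apply Proposition 4.1 to three vector fields. In each case, success forces the right side of (4) to be large in absolute value.

*Proof of (1).* We may assume $T\le d^2$. Put $t_0=\cos\epsilon-\epsilon^2/d$. Let $\zeta$ vanish below $t_0$, equal one above $\cos\epsilon$, and be linear in between. Take $F=\zeta(\langle s,\hat s\rangle)\hat s$, where $\hat s$ is the output.

With $t=\langle S,\hat s\rangle$, the trace in (4) is $\zeta'(t)(1-t^2)$. It vanishes almost surely on success and is always at most $d+2$. Thus

$$\mathbb E\langle\Xi,F\rangle\ge\tfrac35(d-1)\cos\epsilon-\tfrac25(d+2)\ge d/10 .$$

Let $U=\hat s$ with conditional probability $\zeta(t)$, and $U=0$ otherwise. Then $\mathbb E\langle\Xi,U\rangle=\mathbb E\langle\Xi,F\rangle$. Given $S$, every nonzero value of $U$ is a possible output $z$ with $\langle S,z\rangle\ge t_0$. Since $1-t_0^2\le(1+3/d)\sin^2\epsilon$, inequality (5) bounds the expected number of these outputs by $5(T+1)2^{M-M_0}$. By Jensen's inequality,

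$$\mathrm H(U\mid S)\le\log\big(1+5(T+1)2^B\big)\le C(B+\log d).$$

Finally, $N\le(T+1)2^M+1$, so $W^2N\le C^d2^{3M_0}$. As $6(d-1)/(d-2)<6.5$, this gives $\Gamma(W^2N)\le C\epsilon^{-7}$. Proposition 4.1 yields $d^2\le C\epsilon^{-7}T(B+\log d)$. ∎

*Proof of Theorem 1.4.* For $N\le5^d$,

$$\Gamma(W^2N)\le\Gamma_*:=C\,2^{4M/(d-2)}(1+M/d).$$

For the vector problem take $F=(s-\hat s)/\max\{\epsilon,\|s-\hat s\|\}$. Its norm is at most one. Its derivative is positive semidefinite, and equals $I/\epsilon$ almost surely on success. By (4),

$$\mathbb E\|\Xi\|\ge(d-1)\Big(\frac3{5\epsilon}-1\Big)\ge\frac{d-1}{2\epsilon}.$$

Choose $U$ from a $\frac12$-net of the sphere so that $\langle\Xi,U\rangle\ge\|\Xi\|/2$. Proposition 4.1 gives $d^2/\epsilon^2\le CT\Gamma_*d$, which is (3).

For a scalar output $\hat\theta$, take $F=e_1(s_1-\hat\theta)/\max\{\epsilon,|s_1-\hat\theta|\}$. The trace in (4) is $(1-S_1^2)/\epsilon$ on success and zero otherwise. Since $\mathbb ES_1^2=1/d$,

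$$\mathbb E|\Xi_1|\ge\frac1\epsilon\Big(\frac35-\frac1d\Big)-\sqrt d\ge\frac1{4\epsilon}.$$

Apply Proposition 4.1 with $U=\pm e_1$, chosen according to the sign of $\Xi_1$. ∎

## 6 Forgetting and the middle phase

We now prove $T_{\log}\ge c(1-\alpha)^2d^2$ for $\alpha<1$, in the regime of Theorem 1.3. Most transitions can be simulated from a coarse version of the signal. The others erase information, and we count them by the time needed to recover it.

Put $\delta=(1-\alpha)/6$, so that eventually $W\le\epsilon^{-(1-5\delta)d}$. Every fixed power of $d$ is $\epsilon^{-o(1)}$. We may assume $T\le d^2$. Events of probability $O(d^{-3})$ at each step can therefore be discarded.

### 6.1 One step gains little information

For a transition $v\to v'$, put $g_y=\kappa_{vv'}(\cdot,y)$ and

$$m_{vv'}=\frac1{2d}\int_{-d}^d\mathbb Eg_y(X)\,dy,\quad k^\circ_{vv'}(s)=\int_{-d}^dP_{g_y,s}(y)\,dy,\quad\mathcal E^\lambda_{vv'}(s)=\int_{-d}^d\mathcal E_{g_y,\lambda}(s)\,dy.$$

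Thus $m$ is a transition kernel independent of $s$, and $\sum_{v'}(k_{vv'}-k^\circ_{vv'})\le e^{-d^2/2}$. Lemma 3.1 with $p=2$ gives, for each fixed $b>0$ and $\lambda=\epsilon^{-b}$,

$$\|\mathcal E^\lambda_{vv'}\|_2^2\le16d^2\lambda^6(3\sqrt d/\lambda)^d\,m_{vv'}=\epsilon^{(b-o(1))d}\,m_{vv'}.\tag{13}$$

Let $\pi_v=\int\mu_v\,d\sigma$ and $i_t=\log(\mu_{V_t}(S)/\pi_{V_t})$. In particular, $i_0=0$.

**Lemma 6.1 (Typical transitions).** *At each step, with $(v,v')=(V_{t-1},V_t)$, the following hold except with probability $O(d^{-3})$:*

$$k_{vv'}(S)\le\epsilon^{-6}m_{vv'},\qquad e^{i_t}\le\epsilon^{-7}Wm_{vv'},\qquad i_t-i_{t-1}\le7\log(1/\epsilon).\tag{14}$$

*Proof.* Use (6) with $i=0$ and $\lambda=\epsilon^{-5}$. Since $\psi_\lambda\le\lambda$, we get $k^\circ\le C(d\lambda m+\mathcal E^\lambda)$. For large $d$, the inequality $k>\epsilon^{-6}m$ then implies $k\le2(k-k^\circ)+C\mathcal E^\lambda$. By (13), it has probability at most

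$$2e^{-d^2/2}+CW^2\epsilon^{(5/2-o(1))d}=O(d^{-3}).$$

Direct summation against the joint law $\mu_v(s)k_{vv'}(s)\sigma(ds)$ shows that each of

$$\frac{\mu_{v'}(S)}{k_{vv'}(S)},\qquad\frac1{W\pi_{v'}},\qquad e^{i_t-i_{t-1}}\frac{m_{vv'}}{k_{vv'}(S)}$$

has expectation at most one. Each is therefore at most $d^3$, except with probability $d^{-3}$. Together with the first inequality of (14), these bounds give the other two. ∎

Call step $t$ *deep* if $e^{i_{t-1}}/m_{vv'}>\epsilon^{-(1-4\delta)d}$. Under (14), a deep step decreases $i_t$ by at least $(\delta d-7)\log(1/\epsilon)\ge\frac12\delta d\log(1/\epsilon)$. Also $\mathbb Ee^{-i_T}\le1$, so $i_T\ge-3\log d$ except with probability $d^{-3}$. Summing the increments, with probability $1-o(1)$ the number of deep steps is at most

$$n_*=\frac{14(T+1)}{\delta d}.\tag{15}$$

### 6.2 Simulation from a coarse signal

Set $\lambda=\epsilon^{-(1-3\delta)}$, $\tau=\epsilon^{1-2\delta}$ and $\rho=\epsilon^{1-\delta}$. Call a transition *regular at $s$* if $\mathcal E^\lambda_{vv'}(s)\le m_{vv'}$. If a step satisfies (14) and is neither deep nor regular, then

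$$\mu_vk_{vv'}\le\pi_v\,\epsilon^{-(1-4\delta)d-6}\,m_{vv'}^2\le\pi_v\,\epsilon^{-(1-4\delta)d-6}\,(\mathcal E^\lambda_{vv'})^2 .$$

By (13), this has probability at most $\epsilon^{(\delta-o(1))d}$. Thus, with probability $1-o(1)$, every step is deep or regular.

Let $z(s)$ be a nearest point in a $\rho$-net of size at most $(3/\rho)^d$. With $Z$ uniform on $[-1,1]$, define

$$\tilde k_{vv'}(s)=\mathbb E\,\kappa_{vv'}(X,\langle X,s\rangle+\tau Z),\qquad\bar k_{vv'}(s)=(1-d^{-3})\,\tilde k_{vv'}(z(s))+d^{-3}m_{vv'}.$$

The path law $\bar P_{z(s)}$ generated by $\bar k$ depends on the signal only through $z(s)$.

Translating the uniform noise gives $\sum_{v'}|\tilde k_{vv'}(s)-\tilde k_{vv'}(z(s))|\le\rho/\tau=\epsilon^\delta$. Moreover, $\tilde k_{vv'}(s)=\mathbb E\int P_{g_y,s}(y-\tau Z)\,dy$. Since $\tau\lambda=\epsilon^\delta\le1$, inequality (6) with $i=1$ gives

$$k^\circ_{vv'}(s)-\tilde k_{vv'}(s)\le C\epsilon^\delta\Big(\int(P_{g_y,s}*\psi_\lambda)(y)\,dy+\mathcal E^\lambda_{vv'}(s)\Big).$$

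These integrals sum over $v'$ to $\|\psi\|_1$. Hence, for every $v$ and $s$,

$$\sum_{v'\text{ regular at }s}(k_{vv'}-\bar k_{vv'})_+\le e^{-d^2/2}+C\epsilon^\delta+d^{-3}\le2d^{-3}.\tag{16}$$

Under (14), every ratio $k/\bar k$ along the path is at most $\epsilon^{-7}$. For $r\ge1$ we have $r\log r\le(r-1)(1+\log r)$. By (16), the sum of $\log^+(k/\bar k)$ over regular steps satisfying (14) therefore has expectation at most

$$2Td^{-3}\big(1+7\log(1/\epsilon)\big)=o(1).$$

Combining this with (15), with probability $1-o(1)$,

$$P_S(V)\le2\,\epsilon^{-7n_*}\,\bar P_{z(S)}(V).$$

Under $\bar P$, summing over net points and applying (5) bounds the success probability by $(3/\rho)^d\epsilon^{d-1}=\epsilon^{(\delta-o(1))d}$. Therefore

$$\tfrac35-o(1)\le2\,\epsilon^{(\delta-o(1))d-7n_*}.$$

It follows that $7n_*\ge\delta d/2$ eventually. By (15), $T+1\ge\delta^2d^2/196$, as required.

## 7 Matching constructions

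The constructions use the index as a clock, so their schedules need no memory. We first complete Theorem 1.3 and then prove (2).

### 7.1 Exchanging an estimate for an equation

**Lemma 7.1 (Rounded Kaczmarz).** *For $0<r<1$, a terminal learner with $(9d^{3/2}/r)^d$ states and $\lceil2d\log(2/r)\rceil$ samples can compute $z$ with $\mathbb E\|z-s\|^2\le r^2$ at every signal $s$.*

*Proof.* Start at zero and use the Kaczmarz update [12], which projects $z$ onto the current hyperplane. After each update, project onto the unit ball and round each coordinate toward zero on a grid of spacing $h=r/(4d^{3/2})$. The root mean square errors satisfy $a_{n+1}\le\sqrt{1-1/d}\,a_n+h\sqrt d$. Thus $a_n\le e^{-n/(2d)}+r/2$. ∎

**Proposition 7.2 (Doubling the precision).** *Let $\log(1/\epsilon)\le d$ and $\sqrt\epsilon\le r<1$. A logged learner achieves angular error $\epsilon$ with probability at least $2/3$ using*

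$$M\le d\log_2(1/r)+Cd\log d,\qquad T\le Cd^2\log(2/r)\,r^4/\epsilon^2 .$$

*Proof.* Put $R=10\sqrt{\log(2/r)}$. Partition $[-R,R]$ into intervals of length at most $r/10$, and add the two tails. This needs at most $C\sqrt d/r$ cells. For a row $x$, let $\bar x_i$ be the Gaussian conditional mean of the cell containing $x_i$. Then

$$\mathbb E(x_i-\bar x_i)^4\le(r/10)^4+16\,\mathbb E[x_i^4;|x_i|>R]\le(r/2)^4.$$

The $\bar x_i$ are independent, centered and uniformly subgaussian, with common variance at least $3/4$.

In one cycle, the learner computes a fresh estimate $z$ by Lemma 7.1 and reads one more sample $(x,y)$. It then replaces $z$ by $\bar x$ and a rounded value of

$$y'=y-\langle x-\bar x,z\rangle=\langle\bar x,s\rangle+\nu,\qquad\nu=\langle x-\bar x,s-z\rangle.$$

Given the cells and $z$, the errors $x_i-\bar x_i$ are independent and centered. Hence $\mathbb E\,\nu\bar x=0$, and by Cauchy–Schwarz,

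$$\mathbb E\|\nu\bar x\|^2=\sum_i\mathbb E(s_i-z_i)^2\;\mathbb E\big[\|\bar x\|^2(x_i-\bar x_i)^2\big]\le dr^4.$$

Run $n=\lceil C_0dr^4/\epsilon^2\rceil\ge C_0d$ cycles. Store each $y'$ to precision $\epsilon/8$, clipped at $\pm20\sqrt n$. This takes $O(d)$ bits. Since $\mathbb Ey'^2\le2$, the probability that any label is clipped is at most $1/200$.

The log now contains a linear system with an $n\times d$ matrix $\bar X$. A matrix with independent isotropic uniformly subgaussian rows has least singular value at least $\sqrt n-C\sqrt d$, with probability at least $1-2e^{-d}$ [13, Theorem 4.6.1]. For large $C_0$, the least singular value of $\bar X$ is therefore at least $\sqrt n/2$ with that probability. Also $\|\sum\nu\bar x\|\le10\sqrt{nd}\,r^2$ with probability at least $0.99$. On these events the least-squares solution has error at most

$$40r^2\sqrt{d/n}+\epsilon/4\le\epsilon/2 .$$

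Its direction is within angle $\epsilon$ of $s$. ∎

*Proof of Theorem 1.3.* For $\alpha>1$, use Lemma 7.1 with $r=\epsilon/4$ and Markov's inequality. For large $d$, even an estimator given all rows and labels needs more than $d/4$ samples [10, Lemma 4.3 and (20)].

For $1/2<\alpha<1$, use Section 6 and Proposition 7.2 with $r=\sqrt\epsilon$.

For $\alpha<1/2$, use (3) and Proposition 7.2 with $r=\epsilon^{\alpha-o(1)}$ chosen to fit the memory. Both $d$ and $L$ are $\epsilon^{-o(1)}$. ∎

A terminal learner of one coordinate can instead keep $z$ and average $X_1(Y-\langle X,z\rangle)$ over $O(r^2/\epsilon^2)$ further samples. This quantity has mean $s_1-z_1$ and variance at most $2\|s-z\|^2$, and the counter needs $O(L)$ bits. In the regime of Theorem 1.3 with $\alpha<1$, this gives the upper exponent $2-2\alpha$ stated in the introduction.

### 7.2 Learning with few spare bits

*Proof of (2).* Constants in this proof may depend on $\epsilon$. Enlarging $C_\epsilon$ lets us assume that $d$ is large. Put $R=\log_2(1/\sin\epsilon)>1$ and $\beta=B/d$. Define $\theta<\epsilon$ by $\sin\theta=2^{-\beta/4}\sin\epsilon$. Then $\cos\theta\ge\cos\epsilon+c_1\beta$.

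*The schedule.* Let $w=\lceil9\log_2d\rceil$. When $m_i$ coordinates remain, take the next $\max\{3,\lfloor m_i/w\rfloor\}$ as a block, absorbing any final remainder of fewer than three. The block sizes satisfy $3\le b_i\le m_i/w+5$, and $m_{i+1}\le(1-\frac1{2w})m_i$. There are thus $J\le C\log^2d$ blocks, and $\sum_i\sqrt{b_i}\le C\sqrt{dw}$.

Give block $i$ its own $n_i=\lceil K\sqrt{b_idw}/\beta\rceil\le d^3$ samples, where $K$ is a large constant. Then

$$\sum_in_i\le \frac{CKd^2\log d}B,\qquad\sum_i\frac{b_i}{n_i}\le \frac{C\beta}K.\tag{17}$$

Write $S_{(i)}$ for block $i$ of the signal. Let $A_i$ be the average of the same block of $YX$ over these samples, with each summand rounded to a multiple of $d^{-4}$. Clipping entries at $\pm d$ makes $w$ bits per counter sufficient. Clipping occurs with probability $o(1)$, so we analyze the unclipped averages. Since $\mathbb E[YX\mid S]=S$ and the entries have bounded fourth moments,

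$$\mathbb E\big[\|A_i-S_{(i)}\|^4\mid S\big]\le C(b_i/n_i)^2.\tag{18}$$

*The encoding.* The seed supplies $\lceil d^2(\sin\theta)^{-b_i}\rceil$ independent uniform unit vectors for block $i$. When the block ends, the learner selects the first vector $u_i$ for which

$$t_i=\langle u_i,A_i/\|A_i\|\rangle\in[\cos\theta,\cos\theta+1/d].$$

Any fixed direction is used if $A_i=0$. The density of a spherical coordinate is at least $\frac12(1-t^2)^{b_i/2}$, so each candidate qualifies with probability at least $c(\sin\theta)^{b_i}/d$. All selections therefore succeed with probability $1-o(1)$, independently of the data.

The learner erases the counters. It keeps the index of $u_i$ and the value $\min\{2,\|A_i\|\}$ to precision $d^{-2}$. During block $i$ its memory is at most

$$(d-m_i)(R+\beta/4)+6J\log_2d+m_i+5w\le dR+B/4+C\log^3d\le M_0+B.$$

The same bound holds after the last block. The output is the normalization of $Z=(\|A_i\|u_i)_i$, computed with the rounded norms.

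*The error.* Let $A=(A_i)_i$, so $\|Z\|=\|A\|$. Write $u_i=t_iA_i/\|A_i\|+\sqrt{1-t_i^2}\,\eta_i$. Given the data and the $t_i$, the $\eta_i$ are independent uniform unit vectors perpendicular to the respective $A_i$. Hence

$$\langle Z,S\rangle=\sum_it_i\langle A_i,S_{(i)}\rangle+D,\qquad D=\sum_i\|A_i\|\sqrt{1-t_i^2}\,\langle\eta_i,S_{(i)}-A_i\rangle.$$

By (17), (18) and $\mathbb E\|S_{(i)}\|^2=b_i/d$,

$$\mathbb ED^2\le\sum_i\frac{\mathbb E\,\|A_i\|^2\|A_i-S_{(i)}\|^2}{b_i-1}\le C\sum_i\Big(\frac{b_i}{dn_i}+\frac{b_i}{n_i^2}\Big)\le C\beta^2\Big(\frac1B+\frac Jd\Big)=o(\beta^2).$$

For large $K$, (17) and (18) also give $\|A-S\|^2\le\min\{c_1\beta/2,\,1/4\}$ with probability at least $0.9$. On this event $1/2\le\|A\|\le3/2$ and $\langle A,S\rangle/\|A\|\ge1-\|A-S\|^2$. Thus, with probability at least $0.9-o(1)$,

$$\frac{\langle Z,S\rangle}{\|Z\|}\ge\cos\theta-\|A-S\|^2-\frac1d-2|D|\ge\cos\epsilon+\frac{c_1\beta}4 .$$

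Rounding the norms changes the left side by $O(\sqrt J/d^2)=o(\beta)$. The output is therefore within angle $\epsilon$ of $S$, and (17) gives the sample bound. ∎
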